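\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\vcd}{\mathrm{VC}^{\perp}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dev}{\mathrm{dev}}

\begin{document}

\title{Tight Bounds for Private Query Release Assisted by Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
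\maketitle

\begin{abstract}
We consider the task of estimating the means of all functions in a binary class $\cH$ to within $\alpha$, given a public sample and a private sample, when only the latter must be protected by differential privacy. For a class of VC-dimension $d$ and dual VC-dimension $p$, Bassily, Cheu, Moran, Nikolov, Ullman and Wu (2020) solved this task with $O(d\log(1/\alpha)/\alpha)$ public samples and $\tilde O(\sqrt p\,d^{3/2}/\alpha^2)$ private samples.

We show that, with the same amount of public data, $O\big(d\sqrt{p\log(1/\delta)}/(\eps\alpha^2)\big)$ private samples suffice for $(\eps,\delta)$-differential privacy. The main step is a new mechanism for finite classes. It uses no public data, and it attains the bound of Private Multiplicative Weights with the logarithm of the domain size replaced by the dual VC-dimension. We then prove that both sample sizes are optimal up to constant factors in the worst case. When $d\gtrsim\log(p/\alpha)$, $p\gtrsim\log(d/\alpha)$ and $\delta$ is in a standard range, the private sample size cannot be reduced unless there are $\Omega(d/\alpha^2)$ public samples. With $o(d\log(1/\alpha)/\alpha)$ public samples, no private sample of size at most $1/(4\delta)$ suffices.
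\end{abstract}

\section{Introduction}

Many tasks in private data analysis come down to estimating a large number of averages at once. In the \emph{query release} problem we are given a class $\cH$ of functions $h:\cX\to\{\pm1\}$ and independent samples from an unknown distribution $\bD$. We must estimate $\E_{x\sim\bD}[h(x)]$ to within $\alpha$ for every $h\in\cH$, subject to $(\eps,\delta)$-differential privacy \cite{DMNS06}.

Without privacy, $\Theta(d/\alpha^2)$ samples are necessary and sufficient, where $d$ is the VC-dimension of $\cH$. With privacy, the Private Multiplicative Weights (PMW) algorithm \cite{HR10,GRU12} uses roughly
\begin{equation}\label{eq:pmw}
\frac{\sqrt{\log|\cX|\,\log(1/\delta)}\;\log|\cH|}{\eps\alpha^2}
\end{equation}
samples, which is optimal in terms of $|\cX|$ and $|\cH|$ \cite{BUV14,LT25}. No bound in terms of $d$ exists, since thresholds on an infinite line already cannot be released privately \cite{BNSV15,ALMM19}.

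Bassily, Cheu, Moran, Nikolov, Ullman and Wu \cite{BCMNUW20} showed that a little public data removes this obstacle. In their model of \emph{Public-data-Assisted Private (PAP)} query release, the algorithm receives $n$ private and $m$ public samples from $\bD$. Their main theorem says that if $\cH$ has dual VC-dimension $p$, then constant failure probability is achievable with
\begin{equation}\label{eq:old}
n=O\left(\frac{\big(d\log(1/\alpha)\big)^{3/2}\sqrt{p\log(1/\delta)}}{\eps\alpha^2}\right),
\qquad m=O\left(\frac{d\log(1/\alpha)}{\alpha}\right).
\end{equation}
They also gave a class that needs $n=\tilde\Omega(\sqrt p/\alpha)$ unless $m=\Omega(1/\alpha^2)$, and showed that classes of infinite Littlestone dimension need $m=\Omega(1/\alpha)$. This leaves gaps of about $d^{3/2}/\alpha$ in $n$ and $d\log(1/\alpha)$ in $m$. As far as we know, \eqref{eq:old} has remained the best upper bound for general classes. We improve it and close both gaps.

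\subsection{Our results}
In this summary the failure probability is a small constant.

\begin{enumerate}[leftmargin=*]
\item \textbf{Upper bounds:} Every class of VC-dimension $d$ and dual VC-dimension $p$ has a PAP query-release algorithm with
\[
n=O\left(\frac{d\sqrt{p\log(1/\delta)}}{\eps\alpha^2}\right),\qquad m=O\left(\frac{d\log(1/\alpha)}{\alpha}\right)
\]
(Theorem~\ref{thm:upper}). This saves a factor of $\sqrt d\,\log^{3/2}(1/\alpha)$ over \eqref{eq:old}. For halfspaces in $\R^d$, for example, the dependence on the dimension drops from $d^2$ to $d^{3/2}$. Along the way we show that, in the standard model with no public data, $\log|\cX|$ can be replaced by $p$ in \eqref{eq:pmw} (Theorem~\ref{thm:finite}). Note that $p\le\log_2|\cX|$ always holds.

\item \textbf{Lower bound on private sample complexity:} Suppose that $d\gtrsim\log(p/\alpha)$, $p\gtrsim\log(d/\alpha)$ and $e^{-cp}\le\delta\le(\eps/p)^2$, for a small constant $c$. There is a class of VC-dimension at most $d$ and dual VC-dimension at most $p$ for which every PAP algorithm has $m=\Omega(d/\alpha^2)$ or $n=\Omega\big(d\sqrt{p\log(1/\delta)}/(\eps\alpha^2)\big)$ (Theorem~\ref{thm:lb-private}).

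\item \textbf{Lower bound on public sample complexity:} Unions of $d/2$ intervals have VC-dimension $d$ and dual VC-dimension $O(\log d)$. Releasing them requires $m=\Omega(d\log(1/\alpha)/\alpha)$, for every $\eps$ and every $n$, provided $\delta\le1/(4n)$ (Theorem~\ref{thm:lb-public}).
\end{enumerate}

In the parameter range of the second item, the worst case over classes is therefore as follows, where $c$ and $C$ are absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Public samples & Private samples needed\\ \hline
$m\le c\,d\log(1/\alpha)/\alpha$ & more than $1/(4\delta)$\\
$C\,d\log(1/\alpha)/\alpha\le m\le c\,d/\alpha^2$ & $\Theta\big(d\sqrt{p\log(1/\delta)}/(\eps\alpha^2)\big)$\\
$m\ge C\,d/\alpha^2$ & none
\end{tabular}
\end{center}
Our results concern sample complexity only, and the algorithm is not computationally efficient. We do not determine the optimal private sample size for $\delta=0$, or when $\log(1/\alpha)$ is much larger than $\min\{d,p\}$.

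\subsection{Techniques}

\paragraph{Upper bounds:} The algorithm of \cite{BCMNUW20} uses the public data to replace $\cH$ by a cover of size $2^L$, where $L\approx d\log(1/\alpha)$, as in \cite{ABM19}. It then runs PMW on a domain of size about $2^{pL}$. PMW makes $pL/\alpha^2$ updates. Each update needs a private search for a badly answered query among $2^L$ candidates, and such a search costs $L^2/(\alpha n)^2$ in concentrated differential privacy. The total cost is $pL^3/(\alpha^4n^2)$, which explains the exponent $3/2$.

We arrange for expensive searches to make proportionally more progress. As in the median mechanism \cite{RR10}, we maintain a set of candidate answer vectors. We measure it by the number of configurations that it shatters, which is initially $2^{O(pL/\alpha^2)}$. For each $k=2,4,8,\dots,L$ we build a list of at most $2^k$ queries with the following property: if the current estimate is accurate on the list, then finding a large error \emph{anywhere} divides the potential by $2^k$. We test the lists from shortest to longest and search only in the first one that fails. A search of cost $k^2/(\alpha n)^2$ then yields $k/2$ bits of progress, because the previous list passed. The cost per bit is thus at most of order $L/(\alpha n)^2$, a saving of a factor $L$. Giving each list its own margin and its own potential avoids losing factors of $\log L$. Chaining over the public covers removes the factors of $\log(1/\alpha)$.

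Several ingredients are borrowed. The count of shattered configurations and its superadditivity come from work on covering numbers \cite{ABCH97,MV03}, and \cite{AHHM21} used such a count as the potential of a halving algorithm. Our sequence of thresholds is inspired by the sup-norm entropy bound of Rudelson and Vershynin \cite{RV06}. Ordering queries greedily, so that a long search eliminates many candidates, is an idea from exact learning \cite{Heg95}. What is new is the use of these ideas to pay for private selection.

\paragraph{Lower bound on private sample complexity:} We compose reconstruction with fingerprinting, following \cite{BUV14}, and obtain the dependence on $\eps$ and $\delta$ from group privacy, following \cite{SU16}. The hard class encodes $d/\alpha^2$ separate instances of decision stumps, and accurate answers solve most of them. A public sample helps with only one instance, so most instances must be solved from private data alone. Without public data, a bound of this form for empirical answers was proved by Lyu and Talwar \cite{LT25}. Our addition is that it holds for population answers and survives $c\,d/\alpha^2$ public samples.

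\paragraph{Lower bound on public sample complexity:} We adapt the Ramsey argument of \cite{ALMM19} to show that, for a suitable distribution on the integers, a PAP algorithm assigns almost no mass to regions without a public sample. By a coupon-collector estimate, some union of $d/2$ such regions has mass $2\alpha$ unless $m=\Omega(d\log(1/\alpha)/\alpha)$.

\subsection{Other related work}
Liu et al.\ \cite{LVSUW21} run multiplicative weights on the support of the public data. Their error bound includes the error of the best reweighting of that support, which can be large. Lowy et al.\ \cite{LLHR24} study optimal rates for mean estimation and model training with public data, and \cite{ABM19} studies PAC learning in the same setting.

Without public data, Ghazi et al.\ \cite{GGKM21} bound the complexity of query release in terms of the Littlestone dimension and its dual, both of which may be infinite here. B{\l}asiok et al.\ \cite{BBNS19} use chaining over the domain to obtain nearly instance-optimal bounds for mean squared error, whereas we chain over the queries. Our chaining step exploits queries with small answers, a theme also present in work on relative error \cite{GGK25}. Recently, Nikolov, Tang and Ullman \cite{NTU26} refined the median mechanism using hereditary discrepancy, and Fitzsimons \cite{Fit26} obtained the optimal analogue of \eqref{eq:pmw} for pure privacy. These two bounds still depend on $\log|\cX|$.

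\section{Preliminaries}

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next. For a function $h$ on $\cX$ and $\vec z\in\cX^N$, we write $h(\vec z)=\frac1N\sum_ih(z_i)$. We make the usual measurability assumptions on infinite classes.

\subsection{Tools from learning theory}

We write $\vc(\cH)$ for the VC-dimension of a binary class $\cH$. Its \emph{dual VC-dimension} $\vcd(\cH)$ is the largest $k$ for which there are $h_1,\dots,h_k\in\cH$ such that $(h_1(x),\dots,h_k(x))$ takes all $2^k$ values as $x$ ranges over $\cX$. Throughout, $d$ and $p$ are positive integers.

Let $\dis_{\bD}(h,h')=\Pr_{x\sim\bD}[h(x)\ne h'(x)]$, and let $\dis_{\vec z}$ be the same quantity for the empirical distribution of $\vec z$.

\begin{defn}[Cover]
A set $\cH'\subseteq\cH$ is a \emph{$\theta$-cover} of $\cH$ with respect to $\bD$ if every $h\in\cH$ has some $h'\in\cH'$ with $\dis_\bD(h,h')\le\theta$.
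\end{defn}

\begin{fact}\label{fact:vc}
Let $\vc(\cH)\le d$, let $\bD$ be a distribution on $\cX$, let $\vec z\sim\bD^N$, and let $0<\alpha,\beta\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item \cite{Sau72} On any $N\ge d$ points, $\cH$ induces at most $(eN/d)^d$ patterns.
\item \cite{Hau95} For $0<\theta\le1$, $\cH$ has a $\theta$-cover with respect to $\bD$ of size at most $e(d+1)(2e/\theta)^d$.
\item \cite{Tal94} If $N\ge C(d+\log(1/\beta))/\alpha^2$, then with probability at least $1-\beta$ we have $|h(\vec z)-\E_\bD h|\le\alpha$ for all $h\in\cH$.
\item \cite{LLS01} If $0<\theta\le1/2$ and $N\ge C(d\log(1/\theta)+\log(1/\beta))/\theta$, then with probability at least $1-\beta$ we have $\dis_{\vec z}\le2\,\dis_\bD+\theta$ and $\dis_\bD\le2\,\dis_{\vec z}+\theta$ on all pairs from $\cH$.
\end{enumerate}
\end{fact}
Part (d) is the relative-deviation bound applied to the class of symmetric differences, whose VC-dimension is $O(d)$. We also need a standard local bound on Rademacher averages.

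\begin{fact}\label{fact:rad}
Let $Y\subseteq\{0,1\}^N$ have VC-dimension at most $p$, and suppose each $y\in Y$ has at most $uN$ ones, where $0<u\le1$. For uniform $\sigma\in\{\pm1\}^N$,
\[
\E\max_{y\in Y}|\langle\sigma,y\rangle|\le C\sqrt{pNu\log(e/u)}.
\]
\end{fact}
Indeed, by Dudley's entropy integral \cite{Dud67} and Fact~\ref{fact:vc}(b), the left side is at most $C\sqrt N\int_0^{\sqrt u}\sqrt{p\log(e/r)}\,dr$.

\subsection{Tools from differential privacy}

Call $\vec x,\vec x\,'\in\cX^n$ \emph{neighbors} if they differ in at most one position. A statistic has \emph{sensitivity} $\Delta$ if it changes by at most $\Delta$ between neighbors.

\begin{defn}[\cite{DMNS06,BS16}]
An algorithm $A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[A(\vec x)\in Z]\le e^\eps\Pr[A(\vec x\,')\in Z]+\delta$ for all neighbors $\vec x,\vec x\,'$ and all events $Z$. It is \emph{$\rho$-zCDP} (zero-concentrated differentially private) if, for all neighbors and all $a>1$, the R\'enyi divergence of order $a$ between $A(\vec x)$ and $A(\vec x\,')$ is at most $a\rho$. We call $\rho$ the \emph{cost} of $A$.
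\end{defn}

\begin{fact}\label{fact:dp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \cite{BS16} A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private. In particular, for $\eps\le1$ and $\delta\le1/2$, cost $\eps^2/(9\log(1/\delta))$ implies $(\eps,\delta)$-differential privacy.
\item \cite{BS16} Adding centered Gaussian noise of variance $s^2$ to a statistic of sensitivity $\Delta$ costs $\Delta^2/(2s^2)$.
\item \cite{MT07,BS16} Given finitely many scores of sensitivity $\Delta$, selecting one with probability proportional to $\exp(\eta\cdot\text{score})$ costs at most $2\eta^2\Delta^2$.
\item \cite{FZ21} Suppose an algorithm runs a bounded number of mechanisms, where each mechanism and its cost are determined by the earlier outputs. If the costs sum to at most $\rho$ for every sequence of outputs, then the algorithm is $\rho$-zCDP.
\item (Group privacy.) If $A$ is $(\eps,\delta)$-differentially private and $\vec x,\vec x\,'$ differ in at most $g$ positions, then $\Pr[A(\vec x)\in Z]\le e^{g\eps}\big(\Pr[A(\vec x\,')\in Z]+\delta/\eps\big)$.
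\end{enumerate}
\end{fact}

\subsection{The model: PAP query release}

For $G:\cH\to[-1,1]$, let $\Err_{\bD,\cH}(G)=\sup_{h\in\cH}|G(h)-\E_\bD h|$.

\begin{defn}[\cite{BCMNUW20}]
Let $\cA$ map a private data set $\vec x\in\cX^n$ and a public data set $\vec w\in\cX^m$ to a random function $G:\cH\to[-1,1]$. It is an \emph{$(\alpha,\beta,\eps,\delta)$ PAP query-release algorithm} for $\cH$ if:
\begin{enumerate}
\item for every $\bD$ and independent $\vec x\sim\bD^n$, $\vec w\sim\bD^m$, we have $\Pr[\Err_{\bD,\cH}(G)\le\alpha]\ge1-\beta$;
\item for every fixed $\vec w$, the map $\vec x\mapsto\cA(\vec x,\vec w)$ is $(\eps,\delta)$-differentially private.
\end{enumerate}
\end{defn}

\section{An Optimal PAP Algorithm for Classes of Finite VC-Dimension}\label{sec:upper}

Algorithm~\ref{alg:pap} uses the public data to write each query, up to a small error, as a telescoping sum of differences between elements of finer and finer covers. It releases the differences at each scale with a mechanism $\cM$ for finite classes, whose guarantee is Theorem~\ref{thm:finite} below.

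\begin{algorithm}[ht]
\caption{PAP query release}\label{alg:pap}
\textbf{Input:} private data $\vec x$, public data $\vec w$, a class $\cH$, parameters $\alpha,\beta$.\\
\textbf{Output:} a function $G:\cH\to[-1,1]$.
\begin{enumerate}[leftmargin=*]
\item Let $J=\lceil\log_2(56/\alpha)\rceil$. Let $\cH_0$ consist of the constant function $-1$. For $1\le j\le J$, let $\cH_j$ be a smallest $2^{-j}$-cover of $\cH$ with respect to the empirical distribution of $\vec w$. For $0\le j\le J$, let $\pi_j(h)$ be a nearest element to $h$ in $\cH_j$ under $\dis_{\vec w}$.
\item For $1\le j\le J$, let $\cQ_j$ consist of the $\{0,1\}$-valued queries
\[
q^{\pm}_{j,a}(x)=\mathbf 1\big[a(x)-\pi_{j-1}(a)(x)=\pm2\big],\qquad a\in\cH_j .
\]
\item For $1\le j\le J$, let $g_j$ be the output of $\cM$ on $\vec x$ and $\cQ_j$ with parameters
\[
\theta_j=\min\{1,11\cdot2^{-j}\},\qquad\alpha_j=\alpha/(32j^2),\qquad\beta_j=\beta\,2^{-j-1}.
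\]
\item Given $h\in\cH$, put $h_J=\pi_J(h)$ and $h_{j-1}=\pi_{j-1}(h_j)$ for $j=J,\dots,1$. Let $G(h)$ be the point of $[-1,1]$ nearest to $-1+2\sum_{j=1}^J\big(g_j(q^+_{j,h_j})-g_j(q^-_{j,h_j})\big)$.
\end{enumerate}
\end{algorithm}

\begin{thm}[Upper bound]\label{thm:upper}
Let $\vc(\cH)\le d$ and $\vcd(\cH)\le p$. Let $0<\alpha,\beta,\delta\le1/2$ and $0<\eps\le1$. Algorithm~\ref{alg:pap} is an $(\alpha,\beta,\eps,\delta)$ PAP query-release algorithm for $\cH$ whenever
\[
n\ge C\,\frac{\big(d+\log(1/\beta)\big)\sqrt{p\log(1/\delta)}}{\eps\alpha^2}
\qquad\text{and}\qquad
m\ge C\,\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha}.
\]
\end{thm}

The proof rests on the following result, which we establish in Sections~\ref{sec:potential} and~\ref{sec:mech}.

\begin{thm}[Finite classes]\label{thm:finite}
Let $\cQ$ be a nonempty finite class of functions $\cX\to\{0,1\}$ with $\vcd(\cQ)\le p$. Let $0<\alpha,\theta\le1$ and $0<\beta\le1/2$. There is a mechanism $\cM:\cX^n\to\R^\cQ$ with the following properties.
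\begin{enumerate}
\item $\cM$ is $\rho$-zCDP on all of $\cX^n$, with $\displaystyle\rho\le C\,\frac{p\sqrt\theta\,\log^2(|\cQ|/\beta)}{\alpha^4n^2}$.
\item If $q(\vec x)\le\theta$ for all $q\in\cQ$, then with probability at least $1-\beta$ the output $g=\cM(\vec x)$ satisfies $|g(q)-q(\vec x)|\le\alpha$ for all $q\in\cQ$.
\end{enumerate}
\end{thm}

\paragraph{Remark:} For $\theta=1$ the condition in the second item is vacuous. By Fact~\ref{fact:dp}(a), any finite class of counting queries can then be released on every data set of size
\[
n\ge C\,\frac{\sqrt{p\log(1/\delta)}\,\log(|\cQ|/\beta)}{\eps\alpha^2},
\]
with no public data. This is the promised strengthening of \eqref{eq:pmw}. Unlike PMW, the mechanism needs to know all the queries in advance.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with privacy, so fix $\vec w$. Any $5p$ queries of $\cQ_j$ are determined by at most $10p$ members of $\cH$. By Fact~\ref{fact:vc}(a) for the dual class, the points of $\cX$ induce at most $(10e)^p<2^{5p}$ patterns on these members. Hence $\vcd(\cQ_j)\le5p$. By Fact~\ref{fact:vc}(b), $\log(|\cQ_j|/\beta_j)\le Cj\,(d+\log(1/\beta))$. The classes $\cQ_j$ do not depend on $\vec x$, so by Theorem~\ref{thm:finite} and composition the total cost is at most
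\[
C\,\frac{p\,(d+\log(1/\beta))^2}{\alpha^4n^2}\sum_{j\ge1}j^{10}\,2^{-j/2}.
\]
The series converges, so our assumption on $n$ makes this at most $\eps^2/(9\log(1/\delta))$. Privacy follows from Fact~\ref{fact:dp}(a).

We turn to accuracy. Apply Fact~\ref{fact:vc}(d) with $\theta=2^{-J}$ to both $\vec w$ and $\vec x$, and Fact~\ref{fact:vc}(c) to $\vec x$, each with failure probability $\beta/6$. The private sample is large enough for part (d) because $\log(1/\alpha)\le1/\alpha$. With probability at least $1-\beta/2$ we get, for all $h,h'\in\cH$,
\begin{equation}\label{eq:transfer}
\dis_{\vec x}(h,h')\le4\,\dis_{\vec w}(h,h')+3\cdot2^{-J}
\qquad\text{and}\qquad|h(\vec x)-\E_\bD h|\le\alpha/2 .
\end{equation}
Fix such samples. For $j\ge2$ and $a\in\cH_j$,
\[
q^\pm_{j,a}(\vec x)\le\dis_{\vec x}(a,\pi_{j-1}(a))\le4\cdot2^{1-j}+3\cdot2^{-J}\le11\cdot2^{-j}.
\]
Also $\theta_1=1$. So the condition in Theorem~\ref{thm:finite} holds for every $j$, and with probability at least $1-\beta/2$ every $g_j$ has error at most $\alpha_j$. For each $h$ we have the identity $h_J=-1+2\sum_j(q^+_{j,h_j}-q^-_{j,h_j})$, which gives
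\[
|G(h)-h_J(\vec x)|\le4\sum_j\alpha_j\le\alpha/4 .
\]
By \eqref{eq:transfer}, $|h_J(\vec x)-h(\vec x)|\le2\,\dis_{\vec x}(h,h_J)\le14\cdot2^{-J}\le\alpha/4$ and $|h(\vec x)-\E_\bD h|\le\alpha/2$. The three errors add up to at most $\alpha$.
\end{proof}

\subsection{A potential on sets of answer vectors}\label{sec:potential}

Fix the parameters of Theorem~\ref{thm:finite}. Let
\[
K=\big\{(q(\vec z))_{q\in\cQ}\;:\;\vec z\in\cX^n\text{ and }q(\vec z)\le\theta\text{ for all }q\in\cQ\big\}
\]
be the set of answer vectors on which accuracy is required. It is a finite subset of $[0,1]^\cQ$, since all coordinates are multiples of $1/n$, and it does not depend on the data.

\begin{defn}[Shattered pairs]
Let $0<\gamma\le1$ and $V\subseteq K$. Consider a pair $(A,r)$ with $A\subseteq\cQ$ and $r:A\to\gamma\mathbb Z\cap[0,1]$. We say that $V$ \emph{shatters} $(A,r)$ if for every $B\subseteq A$ there is $f\in V$ with $f(q)\ge r(q)+\gamma$ for $q\in B$ and $f(q)\le r(q)$ for $q\in A\setminus B$. Let $\tau_\gamma(V)$ be the number of pairs that $V$ shatters.
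\end{defn}

The function $\tau_\gamma$ is monotone under inclusion. We have $\tau_\gamma(\emptyset)=0$, and $\tau_\gamma(V)\ge1$ for nonempty $V$, because of the pair with $A=\emptyset$. The next lemma is the counting argument of \cite{ABCH97,MV03}.

\begin{lem}[Superadditivity]\label{lem:super}
Let $V\subseteq K$, $q\in\cQ$ and $u\in\R$. Put $V^-=\{f\in V:f(q)\le u\}$ and $V^+=\{f\in V:f(q)\ge u+2\gamma\}$. Then $\tau_\gamma(V)\ge\tau_\gamma(V^-)+\tau_\gamma(V^+)$.
\end{lem}
\begin{proof}
We may assume both sets are nonempty. Then the multiple $b$ of $\gamma$ in $[u,u+\gamma)$ lies in $[0,1]$. Every pair shattered by $V^-$ or by $V^+$ is shattered by $V$. Suppose $(A,r)$ is shattered by both. Then $q\notin A$, since otherwise we would have both $r(q)+\gamma\le u$ and $r(q)\ge u+2\gamma$. Extend the pair to $A\cup\{q\}$ by setting $r(q)=b$. The extended pair is shattered by $V$, but by neither $V^-$ nor $V^+$. Distinct pairs have distinct extensions, so each pair counted twice on the right side is matched by an additional pair on the left.
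\end{proof}

\begin{lem}[Initial potential]\label{lem:initial}
$\displaystyle\log\tau_\gamma(K)\le C\,\frac{p\sqrt\theta}{\gamma^2}\,\log\frac{3|\cQ|}{\gamma}$.
\end{lem}
\begin{proof}
Suppose $K$ shatters $(A,r)$, with $N=|A|\ge1$. For every $\sigma\in\{\pm1\}^A$, some $f\in K$ satisfies $\sum_{q\in A}\sigma_q\big(f(q)-r(q)-\gamma/2\big)\ge N\gamma/2$. Averaging over uniform $\sigma$ gives
\[
N\gamma/2\le\E\max_{f\in K}\langle\sigma,f|_A\rangle .
\]
The set $Y=\{(q(x))_{q\in A}:x\in\cX\}$ has VC-dimension at most $p$. Let $u=\theta^{3/4}$, and let $Y'$ consist of the vectors of $Y$ with at most $uN$ ones. For $f\in K$, the restriction $f|_A$ is an average of vectors of $Y$ whose mean number of ones is at most $\theta N$. By Markov's inequality, at most a $\theta^{1/4}$ fraction of these vectors lie outside $Y'$. Therefore
\[
\langle\sigma,f|_A\rangle\le\max_{y\in Y'}|\langle\sigma,y\rangle|+\theta^{1/4}\max_{y\in Y}|\langle\sigma,y\rangle| .
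\]
Since $u\log(e/u)\le Cu^{2/3}=C\sqrt\theta$, Fact~\ref{fact:rad} yields $N\gamma/2\le C\theta^{1/4}\sqrt{pN}$. So every shattered pair has $|A|\le N_0:=Cp\sqrt\theta/\gamma^2$. There are at most $2|\cQ|/\gamma$ possibilities for each $(q,r(q))$, so there are at most $(1+2|\cQ|/\gamma)^{N_0}$ such pairs.
\end{proof}

\subsection{The mechanism for finite classes}\label{sec:mech}

Put $v=p\sqrt\theta/\alpha^2$. Let $L=2^\ell$ be the least power of two with $L\ge\log_2(4|\cQ|/\beta)$. To prove Theorem~\ref{thm:finite} we must achieve cost $O(vL^2/(\alpha n)^2)$.

We first dispose of two easy cases. If $K=\emptyset$ or $\alpha\ge\theta$, output the zero vector. Otherwise $v\ge\alpha^{-3/2}\ge1/\alpha$. If in addition $|\cQ|\le v$, add independent Gaussian noise of variance $\alpha^2/(2L)$ to each answer. This fails with probability at most $2|\cQ|e^{-L}\le\beta$ and costs $|\cQ|L/(\alpha n)^2\le vL/(\alpha n)^2$. So we assume from now on that
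\begin{equation}\label{eq:range}
K\neq\emptyset\qquad\text{and}\qquad1\le1/\alpha\le v\le|\cQ|\le2^L .
\end{equation}

\paragraph{Parameters:} For each \emph{level} $i=0,1,\dots,\ell$ define
\[
k_i=2^i,\qquad\kappa_i=\min\{k_i,\,L/k_i\}^{1/4},\qquad\gamma_i=\frac{\alpha}{200\sqrt{\kappa_i}},\qquad\tau_i=\tau_{\gamma_i}.
\]
Define thresholds by $t_0=0$ and $t_i=t_{i-1}+2\gamma_{i-1}+5\gamma_i$. The margins $\gamma_i$ decrease geometrically from both ends toward the middle level, so
\begin{equation}\label{eq:top}
t_\ell\le7\sum_{i=0}^\ell\gamma_i\le\frac{14\,\alpha}{200\,(1-2^{-1/8})}\le\alpha .
\end{equation}
By \eqref{eq:range}, $\log(3|\cQ|/\gamma_i)=O(L)$, and so Lemma~\ref{lem:initial} gives $\log_2\tau_i(K)\le CvL\kappa_i$. Since $k_{i-1}=k_i/2$ and $\kappa_{i-1}\le2\kappa_i$, there is an absolute constant $C_1\ge7$ such that, for $1\le i\le\ell$,
\begin{equation}\label{eq:cap}
T_i:=2\left\lceil\frac{C_1vL\kappa_i}{k_i}\right\rceil\qquad\text{satisfies}\qquad\frac{\log_2\tau_{i-1}(K)}{k_{i-1}}<\frac{T_i}2 .
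\end{equation}
As $vL\kappa_i/k_i\ge1$, we have $T_i=O(vL\kappa_i/k_i)$. A \emph{level-$i$ noise} is a fresh centered Gaussian of variance $\gamma_i^2/(2C_2L)$, where the absolute constant $C_2$ is chosen below.

\paragraph{Lists:} A \emph{signed query} is a pair $s=(q,\sigma)\in\cQ\times\{\pm1\}$. Given an estimate $g\in\R^\cQ$, write $\dev(f,s)=\sigma\,(f(q)-g(q))$. The next lemma says that, among candidates that are close to $g$ on a suitable short list, any single large deviation is rare as measured by the potential.

\begin{lem}[Short lists]\label{lem:lists}
For every nonempty $V\subseteq K$ there are an estimate $g\in[0,1]^\cQ$ and sets $S_0,\dots,S_\ell$ of signed queries such that:
\begin{enumerate}[label=(\alph*)]
\item $S_0=\emptyset$, $S_\ell=\cQ\times\{\pm1\}$, and $1\le|S_i|\le2^{k_i}$ for $1\le i\le\ell$;
\item for every $0\le i<\ell$ and every signed query $s$, the set
\[
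V_i(s)=\big\{f\in V:\ \dev(f,s')\le t_i\text{ for all }s'\in S_i,\ \text{ and }\ \dev(f,s)\ge t_i+2\gamma_i\big\}
\]
satisfies $\tau_i(V_i(s))\le2^{-k_i}\,\tau_i(V)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $g(q)$ be the least $u\in\{f(q):f\in V\}$ for which $\tau_0(\{f\in V:f(q)\le u\})>\tau_0(V)/2$. By minimality, $\tau_0(\{f\in V:f(q)<g(q)\})\le\tau_0(V)/2$. By Lemma~\ref{lem:super}, $\tau_0(\{f\in V:f(q)\ge g(q)+2\gamma_0\})\le\tau_0(V)/2$. Since $t_0=0$ and $k_0=1$, this proves (b) for $i=0$.

For $1\le i<\ell$ we build $S_i$ greedily, starting from $S_i=\emptyset$. At any stage, let $W$ be the set of $f\in V$ with $\dev(f,s')\le t_i$ for all $s'$ in the current list. If some $s$ violates (b) for the current list, add it. By Lemma~\ref{lem:super} applied to $W$, this decreases $\tau_i(W)$ by more than $2^{-k_i}\tau_i(V)$. So the process stops after fewer than $2^{k_i}$ additions, and (b) then holds. If the list is still empty, add an arbitrary signed query, which can only shrink the sets $V_i(s)$. Finally, $|S_\ell|=2|\cQ|\le2^L$.
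\end{proof}

Fix one such choice of $g,S_0,\dots,S_\ell$ for each nonempty $V\subseteq K$. The mechanism is Algorithm~\ref{alg:finite}.

\begin{algorithm}[ht]
\caption{The mechanism $\cM$}\label{alg:finite}
\textbf{Input:} private data $\vec x$, a finite class $\cQ$, parameters $\theta,\alpha,\beta$.\\
\textbf{Output:} a vector in $\R^\cQ$.

\smallskip
Let $f^*=(q(\vec x))_{q\in\cQ}$ and $V\gets K$. Repeat the following round.
\begin{enumerate}[leftmargin=*]
\item Let $g,S_0,\dots,S_\ell$ be given by Lemma~\ref{lem:lists} for the current $V$.
\item\label{step:test} For $i=1,2,\dots,\ell$ in turn, test whether $\max_{s\in S_i}\dev(f^*,s)$ plus a level-$i$ noise exceeds $t_i-\gamma_i$. Stop at the first $i$ for which it does, and call $i$ the \emph{level of the round}. If there is no such $i$, \textbf{return} $g$.
\item\label{step:select} Select $s\in S_i$ with probability proportional to $\exp\big(2k_i\,\dev(f^*,s)/\gamma_i\big)$.
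\item\label{step:update} If $\dev(f^*,s)$ plus a level-$i$ noise is at least $t_i-4\gamma_i$, \emph{update} $V\gets V_{i-1}(s)$.
\item If $V=\emptyset$, or if there have now been $T_i$ rounds of level $i$, \emph{abort} and return the zero vector.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Privacy.} The set $V$, the estimate and the lists are determined by the outcomes of earlier tests and selections. Given these outcomes, every statistic used in Steps~\ref{step:test}--\ref{step:update} has sensitivity $1/n$, whether or not $f^*\in K$. We measure costs in units of $1/(\alpha n)^2$. By Fact~\ref{fact:dp}(b) and (c), a test with level-$j$ noise costs $O(L\kappa_j)$, and a selection at level $i$ costs $O(k_i^2\kappa_i)$. Since $\sum_{j\le i}\kappa_j\le\sum_{j\le i}k_j^{1/4}=O(k_i^{1/4})$, a round of level $i$ costs $O(Lk_i^{1/4}+k_i^2\kappa_i)$. A round that returns $g$ costs $O(L^{5/4})$.

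Every execution has at most $T_i$ rounds of level $i$. Its total cost is therefore at most
\[
CL^{5/4}+C\sum_{i=1}^\ell\frac{vL\kappa_i}{k_i}\Big(Lk_i^{1/4}+k_i^2\kappa_i\Big)
\;\le\;CL^{5/4}+CvL\sum_{i=1}^\ell\Big(\frac{L}{\sqrt{k_i}}+\sqrt{Lk_i}\Big)
\;=\;O(vL^2).
\]
The inequality uses $\kappa_i\le k_i^{1/4}$ in the first term and $\kappa_i^2\le\sqrt{L/k_i}$ in the second. Both sums are geometric, and $k_\ell=L$. Fact~\ref{fact:dp}(d) now gives the first claim.

\smallskip
\emph{Accuracy.} Suppose $f^*\in K$. We define two good events.

The first is that every level-$i$ noise has magnitude at most $\gamma_i$, for all $i$. A single noise violates this with probability at most $2e^{-C_2L}$. There are at most $\sum_iT_i=O(vL)$ rounds, and hence $O(vL^2)=O(2^LL^2)$ noises. For a large enough $C_2$, the event fails with probability at most $2^{-L}\le\beta/4$.

Call a selection at level $i$ \emph{bad} if $\dev(f^*,s)<\max_{s'\in S_i}\dev(f^*,s')-\gamma_i$. Conditioned on the past, this has probability at most $|S_i|e^{-2k_i}\le e^{-k_i}$. The second good event is that, for every $i$, fewer than $T_i/2$ selections at level $i$ are bad. There are at most $T_i$ selections at level $i$, so a union bound over their subsets shows that this fails for a given $i$ with probability at most
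\[
2^{T_i}e^{-k_iT_i/2}\le e^{-k_iT_i/7}\le e^{-2L}.
\]
Here we used $k_i\ge2$ and $k_iT_i\ge14L$. So the second event fails with probability at most $\ell e^{-2L}\le\beta/4$.

Assume that both events hold, and consider a round of level $i$. We make three observations.
\begin{itemize}[leftmargin=*]
\item \emph{An update keeps $f^*$ in $V$.} We have $\dev(f^*,s')\le t_{i-1}$ for all $s'\in S_{i-1}$. For $i=1$ this is vacuous, and for $i\ge2$ it holds because the round did not stop at level $i-1$. If the round updates, then also $\dev(f^*,s)\ge t_i-5\gamma_i=t_{i-1}+2\gamma_{i-1}$. Hence $f^*\in V_{i-1}(s)$. In particular, $V$ never becomes empty.
\item \emph{There are fewer than $T_i/2$ updates at level $i$.} By Lemma~\ref{lem:lists}(b), each one divides $\tau_{i-1}(V)$ by at least $2^{k_{i-1}}$. Updates at other levels do not increase $\tau_{i-1}(V)$, and $\tau_{i-1}(V)\ge1$ throughout. Now apply \eqref{eq:cap}.
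\item \emph{A selection that is not bad causes an update.} The round stopped at level $i$, so $\max_{s'\in S_i}\dev(f^*,s')\ge t_i-2\gamma_i$. Such a selection therefore has $\dev(f^*,s)\ge t_i-3\gamma_i$, and it passes the test in Step~\ref{step:update}.
\end{itemize}
It follows that there are fewer than $T_i$ rounds of each level $i$, and the mechanism does not abort. It therefore returns an estimate $g$ for which the noisy value at level $\ell$ was at most $t_\ell-\gamma_\ell$. Since $S_\ell$ contains every signed query, \eqref{eq:top} gives $\max_q|g(q)-f^*(q)|\le t_\ell\le\alpha$.
\end{proof}

\section{A Lower Bound on Private Sample Complexity}

We now show that the private sample size in Theorem~\ref{thm:upper} cannot be reduced until the public sample is, up to a constant factor, large enough to be used by itself.

\begin{thm}[Lower bound on private sample complexity]\label{thm:lb-private}
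There are constants $c,C>0$ such that the following holds. Let $0<\alpha\le c$, $d\ge C\log(p/\alpha)$ and $p\ge C\log(d/\alpha)$. There is a finite class $\cH$ with $\vc(\cH)\le d$ and $\vcd(\cH)\le p$ such that, for $0<\eps\le1$ and $e^{-cp}\le\delta\le(\eps/p)^2$, every $(\alpha,1/100,\eps,\delta)$ PAP query-release algorithm for $\cH$ has
\[
m\ge\frac{c\,d}{\alpha^2}\qquad\text{or}\qquad n\ge\frac{c\,d\sqrt{p\log(1/\delta)}}{\eps\alpha^2}.
\]
\end{thm}

Some logarithmic relation between $d$ and $p$ is unavoidable, since $\vcd(\cH)<2^{\vc(\cH)+1}$ and $\vc(\cH)<2^{\vcd(\cH)+1}$ for every class \cite{Ass83}. The proof uses the fingerprinting lemma and a small family of sign vectors that permits reconstruction.

\begin{lem}[Lemma 3.6 in \cite{BSU17}]\label{lem:fp}
Let $F:\{\pm1\}^r\to[-1,1]$. Let $\xi$ be uniform on $[-1,1]$ and, given $\xi$, let $y_1,\dots,y_r\in\{\pm1\}$ be independent with mean $\xi$. Writing $\bar y$ for their average,
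\[
\E\Big[F(y)\sum_{t=1}^r(y_t-\xi)+2\,|F(y)-\bar y|\Big]\ge\frac13 .
\]
\end{lem}

\begin{lem}\label{lem:signs}
For positive integers $a,b$ there is $\Sigma\subseteq\{\pm1\}^{ab}$ with $|\Sigma|\le2^a(2b)^4$ such that $\max_{\sigma\in\Sigma}\langle\sigma,z\rangle\ge\|z\|_1/\sqrt{3b}$ for all $z\in\R^{ab}$.
\end{lem}
\begin{proof}
Take a field of characteristic two whose size is between $b$ and $2b$. Evaluate a random polynomial of degree at most three at $b$ distinct points, and keep one bit of each value. This gives a random $\chi\in\{\pm1\}^b$ with four-wise independent uniform coordinates and support of size at most $(2b)^4$. For $y\in\R^b$ we have $\E\langle\chi,y\rangle^2=\|y\|_2^2$ and $\E\langle\chi,y\rangle^4\le3\|y\|_2^4$. By H\"older's inequality, $\E|\langle\chi,y\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3b}$.

Let $\Sigma$ consist of all concatenations $(\pm\chi,\dots,\pm\chi)$ of $a$ signed copies of a vector $\chi$ in the support. Splitting $z$ into $z^1,\dots,z^a\in\R^b$, we get
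\[
\max_{\sigma\in\Sigma}\langle\sigma,z\rangle=\max_\chi\sum_{u=1}^a|\langle\chi,z^u\rangle|\ge\sum_{u=1}^a\E|\langle\chi,z^u\rangle|\ge\frac{\|z\|_1}{\sqrt{3b}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-private}]
Let $a=\lfloor d/2\rfloor$, $b=\lfloor(200\alpha)^{-2}\rfloor$, $N=ab$ and $k=\lfloor p/2\rfloor$. Thus $N=\Theta(d/\alpha^2)$. Let $\cX=[N]\times\{\pm1\}^k$, and call the first coordinate of a point its \emph{block}. With $\Sigma$ from Lemma~\ref{lem:signs}, let $\cH$ consist of the queries
\[
h_{\sigma,j}(i,y)=\sigma_iy_j,\qquad\sigma\in\Sigma,\ j\in[k].
\]
The assumptions on $d$ and $p$ give $\vc(\cH)\le\log_2(k|\Sigma|)\le d$ and $\vcd(\cH)\le\log_2|\cX|\le p$. Let $\cA$ be an algorithm as in the statement, and suppose $m\le N/100$. We bound $n$ from below. Put
\[
\lambda=\log(1/\delta),\qquad g=\frac{\lambda}{2\eps},\qquad r=\left\lfloor\frac{e^2n}{Ng}\right\rfloor+1 .
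\]

\emph{The distribution.} Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[-1,1]^k$. For $i\in[N]$ and $t\in[r]$, independently draw $y_{i,t}\in\{\pm1\}^k$ from the product distribution with mean $\xi_i$. Let $\bD$ be the law of $(i,y_{i,t})$ for a uniform \emph{index} $(i,t)\in[N]\times[r]$. We generate $\vec x$ and $\vec w$ from $n+m$ uniform indices that are independent of everything else. With $\mu_i=\frac1r\sum_ty_{i,t}$, we have $\E_\bD h_{\sigma,j}=\frac1N\sum_i\sigma_i\mu_{ij}$.

\emph{Accuracy forces correlation.} From the output $G$ of $\cA$, compute a matrix $\hat\mu\in[-1,1]^{N\times k}$ with $|G(h_{\sigma,j})-\frac1N\sum_i\sigma_i\hat\mu_{ij}|\le\alpha$ for all $\sigma$ and $j$. Set $\hat\mu=0$ if there is none. If $G$ is $\alpha$-accurate, then $\mu$ is one such matrix, and Lemma~\ref{lem:signs} gives
\[
\frac1N\sum_i|\hat\mu_{ij}-\mu_{ij}|\le2\alpha\sqrt{3b}\le\frac1{50}\qquad\text{for every }j .
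\]
Let $\tilde\mu_i=0$ if block $i$ contains a public sample, and $\tilde\mu_i=\hat\mu_i$ otherwise. Accounting for the failure probability and for the zeroed rows,
\[
\E\,\frac1{Nk}\sum_{i,j}|\tilde\mu_{ij}-\mu_{ij}|\le\frac1{50}+\frac2{100}+\frac mN\le\frac1{20}.
\]
Define $Z_{i,t}=\langle\tilde\mu_i,\,y_{i,t}-\xi_i\rangle$. For a given $(i,j)$, condition on all the randomness except $\xi_{ij}$ and the $j$th coordinates of $y_{i,1},\dots,y_{i,r}$. Then $\tilde\mu_{ij}$ is a function of these $r$ bits, so Lemma~\ref{lem:fp} applies. Summing over $(i,j)$,
\begin{equation}\label{eq:corr}
\sum_{i,t}\E Z_{i,t}\ge Nk\Big(\frac13-\frac1{10}\Big)\ge\frac{Nk}5 .
\end{equation}

\emph{Privacy limits correlation.} Fix $(i,t)$ and write $Z=Z_{i,t}$, so that $|Z|\le2k\le p$. Let $B$ be the number of private samples with index $(i,t)$. It is binomial with mean $n/(Nr)\le g/e^2$. By the Chernoff bound,
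\[
\Pr[B\ge g]\le(e\,\E B/g)^g\le e^{-g}\le\sqrt\delta\le1/p .
\]
So the event $B\ge g$ contributes at most $1$ to $\E Z$.

Now condition on a choice of the $n+m$ indices with $B<g$. If block $i$ contains a public sample, then $Z=0$. Otherwise, let $\tilde\mu'$ be obtained by running the same procedure with $y_{i,t}$ replaced by an independent copy with the same mean $\xi_i$. Put $Z'=\langle\tilde\mu'_i,\,y_{i,t}-\xi_i\rangle$. Given $\xi_i$, the vectors $\tilde\mu'_i$ and $y_{i,t}$ are independent, so Hoeffding's inequality gives $\Pr[Z'>\sqrt{2k\lambda}]\le\delta$. The two runs have the same public data, and their private data differ in at most $g$ positions. Applying Fact~\ref{fact:dp}(e) for each fixed value of all the vectors, and then averaging,
\[
\Pr\big[Z>\sqrt{2k\lambda}\big]\le e^{\lambda/2}(\delta+\delta/\eps)\le2\sqrt\delta/\eps\le2/p .
\]
Altogether, $\E Z\le\sqrt{2k\lambda}+3\le2\sqrt{k\lambda}$, as $k$ and $\lambda\ge2\log p$ are large.

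\emph{Conclusion.} Comparing with \eqref{eq:corr} gives $r\ge\frac1{10}\sqrt{k/\lambda}$. Since $\lambda\le cp$, this is at least $2$ when $c$ is small. Hence $e^2n/(Ng)\ge r-1\ge r/2$, and
\[
n\ge\frac{Ng}{20e^2}\sqrt{\frac k\lambda}=\frac{N\sqrt{k\lambda}}{40e^2\,\eps}=\Omega\left(\frac{d\sqrt{p\log(1/\delta)}}{\eps\alpha^2}\right).\qedhere
\]
\end{proof}

\section{A Lower Bound on Public Sample Complexity}

Finally, we show that the public sample size in Theorem~\ref{thm:upper} is optimal in $d$, $\alpha$ and $\beta$ simultaneously. Let $\cI_k$ be the class of $\pm1$-valued indicators of unions of at most $k$ intervals in $\N$. Its VC-dimension is $2k$. Any $s$ of its members cut $\N$ into at most $2ks+1$ pieces, so $\vcd(\cI_k)=O(\log2k)$.

\begin{thm}[Lower bound on public sample complexity]\label{thm:lb-public}
Let $k\ge1$, $0<\alpha\le1/64$, $0<\beta\le1/5$ and $\eps>0$. Suppose $\cA$ is an $(\alpha,\beta,\eps,\delta)$ PAP query-release algorithm for $\cI_k$ with $n$ private and $m$ public samples, where $\delta n\le1/4$. Then
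\[
m\ge\frac1{8\alpha}\max\left\{k\log\frac1{32\alpha},\ \log\frac1{2\beta}\right\}.
\]
\end{thm}

An interval is a difference of two thresholds, so the case $k=1$ shows that thresholds already need $\Omega(\log(1/\alpha)/\alpha)$ public samples. The $\Omega(1/\alpha)$ bound of \cite{BCMNUW20} is smaller, but it applies to every class of infinite Littlestone dimension.

The proof uses the following lemma, whose Ramsey and packing steps are modeled on \cite{ALMM19}.

\begin{lem}\label{lem:ramsey}
For each $\vec x\in\N^n$ and $\vec w\in\N^m$, let $P_{\vec x,\vec w}$ be a distribution on $\N$. Suppose $P_{\vec x,\vec w}(A)\le e^\eps P_{\vec x\,',\vec w}(A)+\delta$ for all neighbors $\vec x,\vec x\,'$, all $\vec w$ and all $A\subseteq\N$. For every $R\in\N$ and $\eta>0$ there are disjoint intervals $I_1,\dots,I_R$, each beginning where the previous one ends, and points $s_t\in I_t$, with the following property. If the $n+m$ entries of $(\vec x,\vec w)$ are distinct elements of $\{s_1,\dots,s_R\}$, and $s_t$ is not an entry of $\vec w$, then
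\[
P_{\vec x,\vec w}(I_t)\le\eta+\delta\cdot\mathbf 1[s_t\text{ is an entry of }\vec x\,].
\]
\end{lem}
\begin{proof}
Let $F(\vec x,\vec w,y)=P_{\vec x,\vec w}(\{z:z\le y\})$. Color each $(n+m+1)$-element subset of $\N$ by the list of values of $\lfloor4F/\eta\rfloor$ on its $(n+m+1)!$ orderings. There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set $y_0<y_1<\cdots$. If two tuples of distinct elements of this set have the same relative order, then their $F$-values differ by at most $\eta/4$.

Choose an integer $B\ge2e^\eps/\eta$. Put $I_t=(y_{2B(t-1)},\,y_{2Bt}]$ and $s_t=y_{2B(t-1)+1}$. If $s_t$ is not an entry of $(\vec x,\vec w)$, then the two endpoints of $I_t$ have the same position relative to the entries, so $P_{\vec x,\vec w}(I_t)\le\eta/4$.

Suppose instead that $s_t=x_i$. The interval $I_t$ is a disjoint union of $B$ windows of the form $(y_{2l},y_{2l+2}]$. Choose such a window $W$ with $P_{\vec x,\vec w}(W)\le1/B$, and obtain $\vec x\,'$ by moving $x_i$ to its middle point $y_{2l+1}$. Each endpoint of $W$, together with $(\vec x\,',\vec w)$, has the same relative order as the corresponding endpoint of $I_t$ together with $(\vec x,\vec w)$. Hence
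\[
P_{\vec x,\vec w}(I_t)\le P_{\vec x\,',\vec w}(W)+\eta/2\le e^\eps/B+\delta+\eta/2\le\delta+\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-public}]
Enumerate the finitely supported distributions on $\N$ with rational masses. Given the output $G$ of $\cA$, let $\nu$ be the first of them with $\Err_{\nu,\cI_k}(G)\le\alpha$, or a fixed distribution if there is none. Define $P_{\vec x,\vec w}(A)=\E[\nu(A)]$, where the expectation is over the coins of $\cA$. Since $\nu(A)\in[0,1]$ is a function of $G$, these distributions satisfy the hypothesis of Lemma~\ref{lem:ramsey}.

Let $N=\lfloor k/(2\alpha)\rfloor$ and $\phi=k/N$, so that $2\alpha\le\phi\le4\alpha$. Apply the lemma with $R=Nr$ and $\eta=R^{-2}$, where $r$ is a large integer. Let $\bD$ be uniform on $\{s_1,\dots,s_R\}$. Group $I_1,\dots,I_R$ into $N$ \emph{blocks} of $r$ consecutive intervals. Each block is an interval of $\bD$-mass $1/N$. Let $E$ be the event that at least $k$ blocks contain no public sample. On $E$, let $U$ be the union of the first $k$ such blocks, and otherwise let $U=\emptyset$. Note that $\Pr[E]$ does not depend on $r$.

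We bound $\E[\nu(U)]$ in two ways. If $G$ is $\alpha$-accurate, then $\bD$ is a valid choice for $\nu$, and so $\nu$ and $\bD$ differ by at most $\alpha$ on every union of $k$ intervals. If $E$ also holds, then $\nu(U)\ge\phi-\alpha\ge\phi/2$. Thus
\[
\E[\nu(U)]\ge\frac\phi2\big(\Pr[E]-\beta\big).
\]
On the other hand, the $n+m$ samples are distinct except with probability at most $(n+m)^2/R$. The set $U$ depends only on $\vec w$, so the expected number of private samples in it is $n\phi\Pr[E]$. By Lemma~\ref{lem:ramsey},
\[
\E[\nu(U)]\le\frac{(n+m)^2}R+R\eta+\delta n\phi\Pr[E].
\]
Letting $r\to\infty$ and using $\delta n\le1/4$, we conclude that $\Pr[E]\le2\beta$.

It remains to see what this implies for $m$. The first $k$ blocks all miss the public sample with probability $(1-\phi)^m\ge e^{-8\alpha m}$. Therefore $m\ge\frac1{8\alpha}\log\frac1{2\beta}$.

Next, let $X$ be the number of blocks with no public sample. Then $\E X=N(1-1/N)^m\ge Ne^{-2m/N}$. Also $\mathrm{Var}(X)\le\E X$, because the events that different blocks are missed are negatively correlated. If $m\le\frac N2\log\frac N{8k}$, then $\E X\ge8k$, and Chebyshev's inequality gives $\Pr[X<k]\le4/\E X\le1/2$. This contradicts $\Pr[E]\le2\beta\le2/5$. Since $N\ge k/(4\alpha)$, we obtain
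\[
m>\frac N2\log\frac N{8k}\ge\frac k{8\alpha}\log\frac1{32\alpha}.\qedhere
\]
\end{proof}

\end{document}
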